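# What Local Steps Are Worth in FedPAQ: Lower Bounds and a Cantor Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedPAQ, $r$ devices each take $\tau$ local gradient steps, and the server averages their quantized updates. We ask how many rounds the local steps can save when the relative variance $q$ of the quantizer satisfies $\omega=q/r\ge2$. For strongly convex losses with condition number $\kappa$, the original guarantee starts after $\Omega(\omega\kappa^2)$ rounds, and a small constant stepsize halves the transient error every $O(\omega\kappa)$ rounds. We show that the best schedule of stepsizes in $[0,1/L]$ improves on $\omega\kappa$ by a factor
$$\min\{\tau,\kappa\}^{\Theta(1/\sqrt\omega)}.$$
The lower bound holds for every such schedule. Its exponent is the root of an explicit integral equation and is asymptotic to $2/(\pi\sqrt\omega)$. The upper bound holds for all smooth strongly convex losses and all unbiased quantizers, and uses a schedule whose long rounds are the gaps of a Cantor-like set. Oscillation is necessary: for $\omega\ge8$, constant, decaying and warm-up schedules gain at most a constant factor.

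## 1 Introduction

Federated methods reduce communication in two ways: devices take several steps between uploads, and they compress what they upload. FedPAQ (Reisizadeh et al., 2020) combines the two with partial participation. Its authors raise the question of how much local work per round minimizes the total communication. Two effects compete.

(1) **Progress.** A long round moves the model far in directions of low curvature, where gradient descent is slow.

(2) **Amplification.** Quantization noise is proportional to the update. If the devices remove the whole error in some direction, the server receives new noise whose energy can be $\omega=q/r$ times that error.

When $\omega$ is large, the second effect appears to rule out long rounds. The usual remedy is a stepsize of order $1/(\omega L\tau)$, which makes $\tau$ local steps move no farther than one step could. We show that long rounds do help if they are suitably spaced, and we bound how much they can help.

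**Contributions.** Let $\bar\tau=\min\{\tau,\kappa\}$. Let $R^*$ be the number of rounds per halving of the worst-case transient error under the best schedule, as defined in Section 4. For $\omega\ge2$ we prove
$$
c\,\frac{\omega\kappa}{\bar\tau^{\,\alpha(\omega)}}\ \le\ R^*\ \le\ C\,\frac{\omega\kappa}{\bar\tau^{\,c/\sqrt\omega}},
\qquad \alpha(\omega)\sim\frac{2}{\pi\sqrt\omega}. \tag{1}
$$
Throughout, $c$ and $C$ denote positive absolute constants. There are three results.

(1) No schedule gains more than order $\bar\tau^{\alpha(\omega)}$, and $\alpha(\omega)<1$ (Theorem 1). FedPAQ therefore needs polynomially many rounds in $\kappa$ even with unlimited local computation and exact gradients.

(2) An explicit schedule gains order $\bar\tau^{c/\sqrt\omega}$ under the assumptions of the original analysis (Theorem 2). For $\tau\ge\kappa$, the number of rounds is sublinear in $\kappa$ however noisy the quantizer is.

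(3) For $\omega\ge8$, a schedule that first rises and then falls needs $\Omega(\omega\kappa)$ rounds per halving, for every $\tau$ (Theorem 3).

The exponent in (1) is determined up to a constant factor. We do not determine that constant.

**Related Work.** Theorem 1 of Reisizadeh et al. (2020) applies after $k_0\ge32\omega\kappa^2$ rounds. Complexities of order $(1+\omega)\kappa\log(1/\varepsilon)$ are known for compressed gradient descent (Khirirat et al., 2018) and for FedCOM, which adds a server stepsize to FedPAQ (Haddadpour et al., 2021). We know of no earlier guarantee for FedPAQ that is sublinear in $\kappa$ when $\omega\ge2$, and of no lower bound that covers all its schedules.

Existing lower bounds treat unquantized local methods (Woodworth et al., 2021; Glasgow et al., 2022; Fradin et al., 2025) or broad classes of compressed methods (He et al., 2023; Tyurin et al., 2024). Decreasing and increasing periods were studied without quantization by Wang and Joshi (2019) and Spiridonoff et al. (2021).

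The closest work in spirit accelerates gradient descent through its stepsizes alone. This includes fractal Chebyshev schedules (Agarwal et al., 2021), long steps (Grimmer, 2024) and silver stepsizes (Altschuler and Parrilo, 2025). We borrow from it the idea of placing unstable steps in a self-similar pattern. There, instability comes from stepsizes above $2/L$. Here every local step is stable, and instability comes from noise that is larger than the update and can point in any direction.

Averaging a log-contraction factor over curvatures, as our lower bound does, is a device from potential theory; see Altschuler and Parrilo (2024). Our upper bound uses a discrete form of the regularization inequality of Brezis (1973), and an argument modeled on the 3G inequality for Green functions (Cranston et al., 1988).

## 2 Federated Learning Setup

As in Reisizadeh et al. (2020), the $n$ nodes sample from a common distribution. They therefore share one expected loss $f:\mathbb R^p\to\mathbb R$, whose minimizer is $x^*$.

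In round $k$, the server sends $x_k$ to a random set $\mathcal S_k$ of $r$ nodes. Starting from $x^{(i)}_{k,0}=x_k$, FedPAQ computes
$$
x^{(i)}_{k,t+1}=x^{(i)}_{k,t}-\eta_{k,t}\widetilde\nabla f_i\big(x^{(i)}_{k,t}\big)\quad(0\le t<\tau),
\qquad
x_{k+1}=x_k+\frac1r\sum_{i\in\mathcal S_k}Q\big(x^{(i)}_{k,\tau}-x_k\big).
$$
Each call to the gradient oracle or to $Q$ uses fresh randomness.

A *schedule* is a deterministic array of stepsizes $\eta_{k,t}\in[0,1/L]$, where $L$ is the smoothness constant. Zero stepsizes are allowed, so this also covers periods that vary from round to round, up to $\tau$.

**Example 1 (Random sparsification).** Keep each coordinate independently with probability $1/(1+q)$, and multiply the kept coordinates by $1+q$. This quantizer is unbiased, and coordinate $l$ of $Q(x)$ has variance $qx_l^2$.

## 3 Proposed Cantor Schedule

### 3.1 Rounds as intervals

The *length* of round $k$ is $\theta_k=L\sum_t\eta_{k,t}$. We identify the round with the interval $[t_k,t_{k+1}]$, where $t_k=\sum_{j<k}\theta_j$. One cycle of our schedule is a partition of $[0,H]$ into rounds. With $\omega=q/r$ and condition number $\kappa$, its parameters are
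$$
H=\lceil\kappa\rceil,\qquad P=\lceil4300\sqrt\omega\,\rceil,\qquad J=\max\big\{0,\lfloor\log_{64}\min\{\tau,H/P\}\rfloor\big\}.
$$

### 3.2 Long rounds

Long rounds are called *gaps*. A gap of level $\ell\in\{0,\dots,J-1\}$ has length $64^\ell$. The points $0$ and $H$ are treated as gaps of level $J$.

Let $c_\ell=P\cdot64^\ell$. The *cells* of level $\ell$ are the intervals $[ic_\ell,(i+1)c_\ell]$ for integers $i$. Such a cell is *free* if it lies in $[0,H]$ and, for every $h\ge1$, it is at distance at least $2^hc_\ell$ from every gap of level $\ell+h$. The factor $2^h$ keeps small gaps away from much larger ones.

### 3.3 Algorithm update

> **Algorithm 1: Cantor schedule**
> 1. For $\ell=J-1,\dots,0$, make the initial segment of length $64^\ell$ of each free cell of level $\ell$ into a gap.
> 2. Cut the rest of $[0,H]$ into *short rounds* of length $P^{-2}$.
> 3. List the lengths of all rounds from left to right as $\theta_0,\dots,\theta_{K_1-1}$.
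> 4. Run FedPAQ with $\eta_{k,t}=\theta_k/(L\tau)$, repeating the list cyclically.

All gaps have integer endpoints, so Step 2 is well defined. All lengths are at most $\tau$, so $\eta_{k,t}\le1/L$.

## 4 Convergence Analysis

We work under the assumptions of the original strongly convex analysis. The proofs are in the supplementary material.

**Assumption 1.** For all $x$, $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$.

**Assumption 2.** The loss $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 3.** Stochastic gradients are unbiased for $\nabla f$ and have variance at most $\sigma^2$.

We assume throughout that $\kappa=L/\mu\ge2$ and $\omega=q/r\ge2$.

A schedule has *halving time at most $R$* if, for infinitely many $K$, every instance with $\sigma=0$ satisfies $\mathbb E\|x_K-x^*\|^2\le2^{-K/R}\|x_0-x^*\|^2$. The quantity $R^*$ in (1) is the infimum of such $R$ over all schedules.

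**Challenges in analyzing general schedules.** A single round can contract the error at one curvature and expand it at another. A lower bound must balance these effects over all scales at once. For the upper bound, the distance to $x^*$ does not decrease from round to round. The noise of one long round can be amplified by any chain of later ones, and for non-quadratic losses there is no eigenbasis in which to follow it.

### 4.1 Lower bound for all schedules

Define
$$g(t)=\log\big(e^{-2t}+\omega(1-e^{-t})^2\big).$$
Let $\alpha=\alpha(\omega)$ be the solution in $(0,1)$ of
$$
\int_0^\infty g(t)\,t^{\alpha-2}\,dt=0. \tag{2}
$$
Lemma 1 shows that it exists, is unique, and satisfies $\alpha(\omega)\sqrt\omega\to2/\pi$.

**Theorem 1 (Lower bound).** *Let $Q$ satisfy Assumption 1 with equality. For every schedule and every $K$, there is $\lambda\in[\mu,L]$ such that FedPAQ on $f(x)=\frac\lambda2\|x\|^2$ with exact gradients satisfies*
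$$
\mathbb E\|x_K-x^*\|^2\ \ge\ \exp\Big(-C\,\frac{K\,\bar\tau^{\alpha(\omega)}}{\omega\kappa}\Big)\|x_0-x^*\|^2. \tag{3}
$$
*For random sparsification, there is a single diagonal quadratic satisfying Assumption 2, and a single $x_0\neq x^*$, for which (3) holds for all schedules and all $K$.*

**Remark 1.** By the second statement, the bound also applies to schedules tuned with full knowledge of the loss.

The exponent cannot be improved for the losses in the first statement.

**Proposition 1.** *There is $C(\omega)$ such that, for every $\kappa$ and all sufficiently large $\tau$, some schedule has halving time at most $C(\omega)\kappa^{1-\alpha(\omega)}$ on the family $\{\frac\lambda2\|x\|^2:\mu\le\lambda\le L\}$.*

### 4.2 Upper bound for all strongly convex losses

**Theorem 2 (Cantor schedule).** *A cycle of Algorithm 1 has*
$$K_1\le4P^2H\,\bar\tau^{-1/(6P)}\le C\,\omega\kappa\,\bar\tau^{-c/\sqrt\omega}$$
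*rounds. Under Assumptions 1–3, for every $i\ge0$,*
$$
\mathbb E\|x_{iK_1}-x^*\|^2\le2^{-i}\|x_0-x^*\|^2+\frac{2\sigma^2}{\mu^2\tau}.
$$

**Remark 2.** Theorems 1 and 2 give (1). With $\tau\ge\max\{\kappa,4\sigma^2/(\mu^2\varepsilon)\}$, FedPAQ reaches mean squared error $\varepsilon$ in
$$O\big(\omega\,\kappa^{1-c/\sqrt\omega}\log(2+\|x_0-x^*\|^2/\varepsilon)\big)$$
rounds. Only the stepsizes have been changed.

### 4.3 Unimodal schedules

A schedule is *unimodal* if $\eta_{k,t}=\eta_k$ and the sequence $(\eta_k)$ is first nondecreasing and then nonincreasing. Either phase may be empty. This includes the decaying stepsizes of Reisizadeh et al. (2020), capped at $1/L$.

**Theorem 3 (Unimodal schedules).** *Let $\omega\ge8$ and let $Q$ be random sparsification. There are a quadratic on $\mathbb R^2$ satisfying Assumption 2 and a point $x_0\ne x^*$ such that, with exact gradients, every unimodal schedule satisfies*
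$$
\mathbb E\|x_K-x^*\|^2\ge(\omega\kappa)^{-2}\exp\Big(-\frac{32K}{\omega\kappa}\Big)\|x_0-x^*\|^2\qquad\text{for all }\tau,K.
$$

## 5 Discussions

**The role of a server stepsize.** Theorem 1 concerns the FedPAQ update, and other algorithms can avoid it. Suppose the server multiplies the averaged message by $a=1/(1+\omega)$, as FedCOM permits. Take $\sigma=0$ and $\eta_{k,t}=1/L$, and let $u$ be the local update. Since $a^2\omega=a(1-a)$,
$$\mathbb E\big[\|x_{k+1}-x^*\|^2\mid x_k\big]\le(1-a)\|x_k-x^*\|^2+a\|x_k+u-x^*\|^2.$$
The halving time is then $O(\omega\kappa/\bar\tau)$. Thus (1) shows that omitting this one parameter costs a factor $\bar\tau^{1-\Theta(1/\sqrt\omega)}$, even after all local stepsizes are optimized.

**Limitations.**

- The constants in Algorithm 1 are large. It establishes a growth rate, and we report no experiments.
- Theorem 2 controls the transient. Its noise term decreases with $\tau$ but not with the number of cycles.
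- Theorem 1 does not cover stepsizes above $1/L$ or stepsizes that react to the iterates.
- A particular quantizer can do better than (3) if its variance is below the bound in Assumption 1 on the vectors it actually receives.

## 6 Conclusion

When quantization noise outweighs averaging, the $\tau$ local steps of FedPAQ save a fractional power of $\min\{\tau,\kappa\}$ in rounds. The best power is of order $\sqrt{r/q}$. A Cantor schedule attains this order on all smooth strongly convex losses, while unimodal schedules attain no positive power once $q\ge8r$. The exact exponent for the full class of losses and quantizers remains open.

## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM, 2025.
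- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
- M. Cranston, E. Fabes, Z. Zhao. Conditional gauge and potential theory for the Schrödinger operator. Trans. AMS, 1988.
- A. Fradin, P. Richtárik, A. Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- B. Grimmer. Provably faster gradient descent via long steps. SIAM J. Optim., 2024.
- F. Haddadpour, M. M. Kamani, A. Mokhtari, M. Mahdavi. Federated learning with compression: unified analysis and sharp guarantees. AISTATS, 2021.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
- S. Khirirat, H. R. Feyzmahdavian, M. Johansson. Distributed learning with compressed gradients. Preprint, 2018.
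- A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, R. Pedarsani. FedPAQ: a communication-efficient federated learning method with periodic averaging and quantization. AISTATS, 2020.
- A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. NeurIPS, 2021.
- A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD. arXiv:2402.04785, 2024.
- J. Wang, G. Joshi. Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD. SysML, 2019.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

---

# Supplementary Materials

Sections 7, 8 and 9 prove Theorems 1, 2 and 3, and Section 7.3 proves Proposition 1. After dividing $f$ by $L$ and rescaling the stepsizes, we may assume that $L=1$, $\mu=1/\kappa\le1/2$ and $\eta_{k,t}\in[0,1]$. This leaves $\sigma/\mu$ unchanged.

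## 7 Proof of Theorem 1

**Additional notations.** Put $\gamma=1-\alpha$. For a round with stepsizes $\eta\in[0,1]^\tau$ and for $0\le\lambda\le1/2$, let
$$s_\eta(\lambda)=-\sum_t\log(1-\eta_t\lambda).$$

The first lemma describes the exponent. The second gives a distribution of curvatures against which no single round makes much progress.

**Lemma 1.** *Equation (2) has a unique solution $\alpha(\omega)\in(0,1)$. It is nonincreasing in $\omega$, and $\alpha(\omega)\sqrt\omega\to2/\pi$ as $\omega\to\infty$. In particular, $\gamma\ge c$ and $\alpha\log\omega\le C$ for all $\omega\ge2$.*

*Proof.* See Section 7.1.

**Lemma 2.** *There is a probability measure $\Pi$ on $[\mu,1/2]$ such that, for all $\eta\in[0,1]^\tau$,*
$$\int g(s_\eta(\lambda))\,\Pi(d\lambda)\ge-\frac{C\bar\tau^\alpha}{\omega\kappa}.$$

*Proof.* See Section 7.2.

We now prove the theorem. On $f(x)=\frac\lambda2\|x\|^2$, every active node computes the update $-(1-e^{-s})x_k$, where $s=s_{\eta_k}(\lambda)$. The $r$ quantizations are independent and unbiased, so
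$$
\mathbb E\|x_{k+1}\|^2=\big(e^{-2s}+\omega(1-e^{-s})^2\big)\mathbb E\|x_k\|^2=e^{g(s)}\,\mathbb E\|x_k\|^2. \tag{4}
$$
Hence $\log(\mathbb E\|x_K\|^2/\|x_0\|^2)=\sum_{k<K}g(s_{\eta_k}(\lambda))$. By Lemma 2, the average of this sum under $\Pi$ is at least $-CK\bar\tau^\alpha/(\omega\kappa)$. Some $\lambda$ attains at least the average, which proves (3).

For the second statement, note that $g(s_\eta(\lambda))$ is uniformly continuous on $[0,1]^\tau\times[\mu,1/2]$. After doubling $C$, we may therefore take $\Pi$ to have finite support $\{\lambda_1,\dots,\lambda_p\}$. Let $f(x)=\frac12\sum_l\lambda_lx_l^2$ and $x_{0,l}^2=\Pi(\{\lambda_l\})$. Under random sparsification, (4) holds separately in each coordinate. Thus
$$\mathbb E\|x_K\|^2=\int\exp\Big(\sum_{k<K}g(s_{\eta_k}(\lambda))\Big)\Pi(d\lambda),$$
and Jensen's inequality gives (3). ∎

### 7.1 Proof of Lemma 1

With $\beta=1-e^{-t}$, we have
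$$e^{g(t)}=1+\beta\big((1+\omega)\beta-2\big),\qquad g(t)=-2t+\log\big(1+\omega(e^t-1)^2\big).$$
These identities give four facts.

- **(a)** The function $g$ is negative on $(0,t_*)$ and positive on $(t_*,\infty)$, where $t_*=\log\frac{\omega+1}{\omega-1}\le4/\omega$.
- **(b)** We have $-1/\omega\le\log\frac\omega{1+\omega}\le g\le\log\omega$, and $g(t)\to\log\omega$ as $t\to\infty$.
- **(c)** We have $g(t)\ge-2t$ for all $t\ge0$, and $g(t)\le-2t+2\omega t^2\le-t$ for $t\le1/(2\omega)$.
- **(d)** We have $g(t)\ge\beta/3-2/\omega$. Indeed, if $(1+\omega)\beta\ge5/2$, then $g\ge\log(1+\beta/2)\ge\beta/3$. Otherwise $\beta/3\le1/\omega$, and (b) applies.

By (a), the integral $\int_0^\infty g(t)(t/t_*)^{\alpha-2}dt$ is strictly increasing in $\alpha\in(0,1)$. By (b) and (c), it is continuous, tends to $-\infty$ as $\alpha\to0$, and tends to $+\infty$ as $\alpha\to1$. So the root exists and is unique. Since $g$ increases with $\omega$, the root is nonincreasing in $\omega$. In particular $\gamma\ge\gamma_0:=1-\alpha(2)>0$.

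Split (2) at $t=1$. The part over $[1,\infty)$ is $O(\log\omega)$. Substituting $t=v/\sqrt\omega$ in the other part gives
$$
\frac2\alpha=\omega^{\gamma/2}I_\omega+O(\log\omega),\qquad
I_\omega=\int_0^{\sqrt\omega}\log\big(1+\omega(e^{v/\sqrt\omega}-1)^2\big)\,v^{\alpha-2}\,dv.
$$
On this range, $v^2\le\omega(e^{v/\sqrt\omega}-1)^2\le3v^2$. Hence $I_\omega\ge c$, and so $\alpha=O(\omega^{-\gamma_0/2})$. It follows that $\alpha\log\omega\to0$ and $\omega^{\gamma/2}\sim\sqrt\omega$.

The integrand of $I_\omega$ is at most $\log(1+3v^2)\max\{v^{-2},v^{-1-\gamma_0}\}$. By dominated convergence,
$$I_\omega\to\int_0^\infty v^{-2}\log(1+v^2)\,dv=\pi.$$
Therefore $2/\alpha\sim\pi\sqrt\omega$. ∎

### 7.2 Proof of Lemma 2

By (2), we may define
$$
G(t)=t^\gamma\int_t^\infty g(v)v^{-1-\gamma}dv=-t^\gamma\int_0^tg(v)v^{-1-\gamma}dv.
$$
Facts (a)–(c) and Lemma 1 give, for $t>0$ and an absolute constant $C_1$,
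$$
0<G(t)\le\min\Big\{\frac{2t}\alpha,\frac{\log\omega}\gamma\Big\}\le\frac{C_1}\alpha(1-e^{-t}). \tag{5}
$$

Set
$$
\mu_0=\max\Big\{\frac\mu8,\frac1{4\omega\tau}\Big\},\qquad\mu_1=\max\{\mu,\mu_0\},\qquad w=\frac{\mu_0^\alpha}{4\alpha\mu},\qquad m(d\lambda)=\frac{\lambda^{-1-\gamma}}{1-\lambda}d\lambda.
$$
We take $\Pi$ to be the normalization of
$$
\widetilde\Pi=w\,\delta_\mu+m|_{[\mu_1,1/2]}+\frac{12C_1}\alpha\,\delta_{1/2}.
$$

The claim is trivial for $\eta=0$. Fix $\eta\ne0$, and write $s=s_\eta$, $\theta=\sum_t\eta_t\le\tau$ and $s_1=s(1/2)$. The function $s$ is increasing and convex, and $\theta\lambda\le s(\lambda)\le2\theta\lambda$ on $[0,1/2]$.

If $s(\mu)\ge t_*$, then $g\circ s\ge0$ on the support of $\Pi$ and we are done. So assume $s(\mu)<t_*$.

*Step 1: the atom at $\mu$ replaces the small curvatures.* Convexity gives $s(\mu/8)\le t_*/8\le1/(2\omega)$. Also $s(1/(4\omega\tau))\le1/(2\omega)$. By (c), it follows that $g(s(\lambda))\le-\theta\lambda$ on $[0,\mu_0]$. Moreover $g\circ s\le0$ on $[0,\mu_1]$. Therefore
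$$
\int_0^{\mu_1}g(s(\lambda))\,m(d\lambda)\le-\frac{\theta\mu_0^\alpha}\alpha=-4w\theta\mu\le w\,g(s(\mu)). \tag{6}
$$

*Step 2: the continuous part nearly cancels.* Change variables from $\lambda$ to $s=s(\lambda)$. Then $m(d\lambda)=\psi\,s^{-1-\gamma}ds$, where
$$\psi=\frac{(s(\lambda)/\lambda)^{1+\gamma}}{(1-\lambda)s'(\lambda)}.$$
The numerator is nondecreasing by convexity. The denominator equals $\sum_t\eta_t\frac{1-\lambda}{1-\eta_t\lambda}$, which is nonincreasing because $\eta_t\le1$. So $\psi$ is nondecreasing. Since $s'(1/2)\ge2s_1$, its largest value is at most $4s_1^\gamma$.

Let $\psi_*$ be the value of $\psi$ at $s=\min\{t_*,s_1\}$. By (a), $g\psi\ge g\psi_*$ on $(0,s_1]$. Hence
$$
\int_0^{1/2}g(s(\lambda))\,m(d\lambda)\ge-\psi_*s_1^{-\gamma}G(s_1)\ge-4G(s_1). \tag{7}
$$

*Step 3: the atom at $1/2$ absorbs the remainder.* Combining (6), (7), (5) and (d) gives
$$
\int g\circ s\,d\widetilde\Pi\ge-4G(s_1)+\frac{12C_1}\alpha g(s_1)\ge-\frac{24C_1}{\alpha\omega}.
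$$
Finally, $\mu_0\ge1/(4\omega\bar\tau)$, and $(4\omega)^\alpha\le C$ by Lemma 1. The mass of $\widetilde\Pi$ is therefore at least $w\ge c\kappa\bar\tau^{-\alpha}/\alpha$. Dividing by the mass proves the lemma. ∎

### 7.3 Proof of Proposition 1

Let $\vartheta=1/(2\omega)$, and consider the following measure on round lengths:
$$\nu(d\theta)=\frac2\alpha\vartheta^{-\gamma}\delta_\vartheta+\mathbf 1_{[\vartheta,\kappa]}(\theta)\,\theta^{-1-\gamma}d\theta.$$
Its mass is bounded in terms of $\omega$ alone. For $\lambda\in[1/\kappa,1]$, fact (c) and (5) give
$$
\int g(\theta\lambda)\,\nu(d\theta)=\vartheta^{-\gamma}\Big(\frac2\alpha g(\vartheta\lambda)+G(\vartheta\lambda)\Big)-\kappa^{-\gamma}G(\kappa\lambda)\le-\kappa^{-\gamma}\inf_{t\ge1}G(t).
$$
The infimum is positive, because $G$ is positive, continuous, and tends to $(\log\omega)/\gamma$.

Normalize $\nu$ and approximate it by the uniform distribution on a finite list of lengths. Realize each length $\theta$ by the stepsize $\theta/\tau$. The function $g(\theta\lambda)$ is uniformly continuous on the compact range considered, and $(1-\theta\lambda/\tau)^\tau\to e^{-\theta\lambda}$ uniformly there.

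So for a fine enough list and large enough $\tau$, the average logarithm of the factor in (4) is at most $-c(\omega)\kappa^{-\gamma}$ for every $\lambda$. Under Assumption 1, (4) holds as an upper bound. Repeating the list proves the claim. ∎

## 8 Proof of Theorem 2

**Additional notations.** Consider one cycle, with rounds $0,\dots,K_1-1$ and a possibly random starting point $x_0$. Add two virtual rounds, $-1$ and $K_1$, located at the points $0$ and $H$. When lengths are compared, they count as longer than every real round.

For $k<j$, let
$$\rho_{kj}=\rho_{jk}=1+t_j-t_{k+1},$$
which is one plus the distance between the two rounds.

Let $u_k=x^{(i)}_{k,\tau}-x_k$ be the update of an active node. Its law does not depend on the node. Define the noise of each round by
$$
N_k=\omega\,\mathbb E\|u_k\|^2+\frac{\theta_k^2\sigma^2}\tau,\qquad N_{-1}=\mathbb E\|x_0-x^*\|^2+\frac{(1+H)^2\sigma^2}\tau.
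$$
Let $\Phi_k$ be the map that performs the $\tau$ steps of round $k$ with exact gradients.

The proof rests on four lemmas. The first two hold for any positive stepsizes $\eta_{k,t}=\theta_k/\tau\le1$.

**Lemma 3.** *If $z$ is determined by the history before round $k$, then*
$$\mathbb E\|x_{k+1}-\Phi_kz\|^2\le e^{-2\mu\theta_k}\,\mathbb E\|x_k-z\|^2+N_k.$$
*Moreover, $N_k\le3\omega\theta_k^2\big(\mathbb E\|\nabla f(x_k)\|^2+\sigma^2/\tau\big)$.*

*Proof.* See Section 8.1.

The next lemma shows that the effect of past noise on the gradient decays with the square of the elapsed time, whatever the direction of the noise.

**Lemma 4.** *For $0\le j<K_1$,*
$$\mathbb E\|\nabla f(x_j)\|^2\le2304\sum_{k=-1}^{j-1}\frac{N_k}{\rho_{kj}^2}.$$

*Proof.* See Section 8.2.

The third lemma controls all chains of amplification through one condition on the spacing of the rounds.

**Lemma 5.** *Let $A\ge1$. Suppose that $N_j\le A\theta_j^2\sum_{k=-1}^{j-1}N_k\rho_{kj}^{-2}$ for every real round $j$. Suppose also that every real or virtual round $k$ satisfies*
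$$
\sum_{j\ne k:\ \theta_j\le\theta_k}\frac{\theta_j^2}{\rho_{jk}^2}\le\frac1{120A}, \tag{8}
$$
*where $j$ ranges over real rounds. Then $\sum_{j=0}^{K_1-1}N_j\le N_{-1}/4$.*

*Proof.* See Section 8.3.

**Lemma 6.** *For Algorithm 1, the left side of (8) is at most $22/P^2$, and $K_1\le4P^2H\bar\tau^{-1/(6P)}$.*

*Proof.* See Section 8.4.

We now combine the lemmas. Since $\rho_{-1,j}\le1+H$, we have $\sigma^2/\tau\le N_{-1}\rho_{-1,j}^{-2}$. Lemmas 3 and 4 then give the first hypothesis of Lemma 5 with $A=7000\omega$. Lemma 6 gives the second, because $4300^2\ge22\cdot120\cdot7000$.

Apply Lemma 3 with $z=x^*$ in every round. Using $\mu H\ge1$ and $1+H\le2\kappa$, we obtain
$$
\mathbb E\|x_{K_1}-x^*\|^2\le e^{-2}\,\mathbb E\|x_0-x^*\|^2+\frac{N_{-1}}4\le\frac12\mathbb E\|x_0-x^*\|^2+\frac{\sigma^2}{\mu^2\tau}.
$$
Iterating over cycles proves the theorem. ∎

### 8.1 Proof of Lemma 3

An exact gradient step of size $\eta\le1$ is a $(1-\eta\mu)$-Lipschitz map. A stochastic step adds conditionally centered noise of variance at most $\eta^2\sigma^2$. Induction over the $\tau$ steps, with $\eta=\theta_k/\tau$, gives
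$$
\mathbb E\|x^{(i)}_{k,\tau}-\Phi_kz\|^2\le e^{-2\mu\theta_k}\mathbb E\|x_k-z\|^2+\theta_k^2\sigma^2/\tau. \tag{9}
$$
By convexity, the average of the $r$ local models obeys the same bound. The server adds to this average a conditionally centered quantization error, whose second moment is at most $\omega\mathbb E\|u_k\|^2$. This proves the first claim.

Gradient norms do not increase along exact gradient descent, as shown in (11) below. Hence $\|\Phi_kx_k-x_k\|\le\theta_k\|\nabla f(x_k)\|$. Together with (9) for $z=x_k$, this gives
$$\mathbb E\|u_k\|^2\le2\theta_k^2\big(\mathbb E\|\nabla f(x_k)\|^2+\sigma^2/\tau\big).$$
The second claim follows because $2\omega+1\le3\omega$. ∎

### 8.2 Proof of Lemma 4

*Step 1: a discrete form of Brezis's inequality.* Let $v_{i+1}=v_i-\eta_i\nabla_i$ for $0\le i<M$, where $\nabla_i=\nabla f(v_i)$ and $0<\eta_i\le1$. Let $S=\sum_i\eta_i$. We claim that, for every $z$,
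$$
S(S-1)\|\nabla_M\|^2\le S^2\|\nabla f(z)\|^2+\|v_0-z\|^2. \tag{10}
$$

Co-coercivity gives $\eta_i\langle\nabla_i-\nabla_{i+1},\nabla_i\rangle\ge\|\nabla_i-\nabla_{i+1}\|^2$. Since $\eta_i\le1$, this implies
$$
\langle\nabla_i,\nabla_{i+1}\rangle\ge\|\nabla_{i+1}\|^2,\qquad\text{and so}\qquad\|\nabla_{i+1}\|\le\|\nabla_i\|. \tag{11}
$$
By convexity, $f(v_i)-f(v_{i+1})\ge\eta_i\langle\nabla_{i+1},\nabla_i\rangle\ge\eta_i\|\nabla_M\|^2$.

Smoothness and convexity also give
$$2\eta_i\big(f(v_{i+1})-f(z)\big)\le\|v_i-z\|^2-\|v_{i+1}-z\|^2.$$
Sum this over $i$. Use $f(v_{i+1})\ge f(v_M)+\|\nabla_M\|^2\sum_{i'>i}\eta_{i'}$ and $2\sum_{i<i'}\eta_i\eta_{i'}\ge S(S-1)$. The result is
$$S(S-1)\|\nabla_M\|^2+2S\big(f(v_M)-f(z)\big)+\|v_M-z\|^2\le\|v_0-z\|^2.$$
Since $f(v_M)-f(z)\ge\langle\nabla f(z),v_M-z\rangle$, the last two terms on the left sum to at least $-S^2\|\nabla f(z)\|^2$. This proves (10).

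*Step 2: comparison with exact descent.* Call the partial sums of the local stepsizes *grid times*. Extend the grid to the negative integers, with steps of size one. Consecutive grid times are at most one apart. For grid times $a\le b$, let $\Phi_{a\to b}$ denote exact gradient descent along the grid.

Define $X(a)=\Phi_{t_k\to a}x_k$ for $t_k\le a<t_{k+1}$, and $X(a)=x^*$ for $a<0$. Then
$$
\mathbb E\|X(b)-\Phi_{a\to b}X(a)\|^2\le\sum_{k\ge-1:\ a<t_{k+1}\le b}N_k. \tag{12}
$$
To see this, note that the two trajectories agree until the first time $t_{k+1}>a$. At that time their mean squared distance is at most $N_k$. This follows from Lemma 3 with $z=x_k$, or from the definition of $N_{-1}$ if $k=-1$. Each later complete round adds at most its own noise, again by Lemma 3. The final incomplete round is nonexpansive.

*Step 3: dyadic windows.* Let $a_0=t_j$. For $i\ge1$, let $a_i$ be the largest grid time not exceeding $t_j-2^{i+1}$. Then $2^{i+1}\le t_j-a_i\le2^{i+1}+1$, and $S_i=a_{i-1}-a_i$ satisfies $S_i-1\ge2^{i-1}$.

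Put
$$y_i=\Phi_{a_i\to a_{i-1}}X(a_i)\quad(i\ge1),\qquad\Delta_i=\mathbb E\|X(a_i)-y_{i+1}\|^2\quad(i\ge0).$$
Apply (10) pathwise, with $v_0=X(a_i)$ and $z=y_{i+1}$. For $i\ge1$ this gives
$$
\mathbb E\|\nabla f(y_i)\|^2\le(1+2^{1-i})\,\mathbb E\|\nabla f(y_{i+1})\|^2+4^{1-i}\Delta_i.
$$
We have $y_i=x^*$ for all large $i$, and $\prod_{i\ge1}(1+2^{1-i})\le e^2<8$. Unrolling the recursion and using smoothness,
$$
\mathbb E\|\nabla f(x_j)\|^2\le2\Delta_0+2\,\mathbb E\|\nabla f(y_1)\|^2\le64\sum_{i\ge0}4^{-i}\Delta_i.
$$
By (12), $\Delta_i$ is at most the sum of $N_k$ over the rounds with $a_{i+1}<t_{k+1}\le a_i$. For those rounds, $\rho_{kj}\le2^{i+2}+2\le6\cdot2^i$, so $4^{-i}\le36\rho_{kj}^{-2}$. The lemma follows, since $64\cdot36=2304$. ∎

### 8.3 Proof of Lemma 5

Give a chain of rounds $k<j_1<\dots<j_h<k'$ the weight
$$\rho_{kj_1}^{-2}\,(A\theta_{j_1}^2)\,\rho_{j_1j_2}^{-2}\cdots(A\theta_{j_h}^2)\,\rho_{j_hk'}^{-2}.$$
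The chain with $h=0$ has weight $\rho_{kk'}^{-2}$. For a set $\mathcal T$ of real rounds and for $k<k'$ outside $\mathcal T$, let $Z_{\mathcal T}(k,k')$ be the total weight of the chains whose interior rounds lie in $\mathcal T$. Define
$$a_{\mathcal T}(k)=12A\sum_{j\in\mathcal T}\theta_j^2\rho_{jk}^{-2}.$$

Start with $\mathcal T=\emptyset$, and insert the real rounds one at a time in order of nondecreasing length. By (8), at every stage $a_{\mathcal T}(k)\le1/10$ for all $k\notin\mathcal T$. We claim that at every stage
$$
Z_{\mathcal T}(k,k')\le e^{a_{\mathcal T}(k)+a_{\mathcal T}(k')}\rho_{kk'}^{-2}. \tag{13}
$$

This holds for $\mathcal T=\emptyset$. Suppose $j$ is inserted next. Only pairs with $k<j<k'$ gain new chains, and for them
$$Z_{\mathcal T\cup\{j\}}(k,k')=Z_{\mathcal T}(k,k')+Z_{\mathcal T}(k,j)\,A\theta_j^2\,Z_{\mathcal T}(j,k').$$
Since $\theta_j\le\theta_k$, condition (8) gives $\theta_j\le\rho_{kj}$. Hence $\rho_{kk'}\le\rho_{kj}+\theta_j+\rho_{jk'}\le3\max\{\rho_{kj},\rho_{jk'}\}$, and so
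$$\rho_{kj}^{-2}\rho_{jk'}^{-2}\le9\rho_{kk'}^{-2}\big(\rho_{kj}^{-2}+\rho_{jk'}^{-2}\big).$$
Using (13) and $9e^{2a_{\mathcal T}(j)}\le9e^{1/5}\le12$, we get
$$
Z_{\mathcal T\cup\{j\}}(k,k')\le e^{a_{\mathcal T}(k)+a_{\mathcal T}(k')}\rho_{kk'}^{-2}\Big(1+12A\theta_j^2\big(\rho_{kj}^{-2}+\rho_{jk'}^{-2}\big)\Big).
$$
The inequality $1+x\le e^x$ now gives (13) for $\mathcal T\cup\{j\}$.

Finally, let $\mathcal T$ contain all real rounds. Repeated substitution of the hypothesis on $N_j$ gives
$$
\sum_{j=0}^{K_1-1}\frac{N_j}{\rho_{jK_1}^2}\le N_{-1}\Big(Z_{\mathcal T}(-1,K_1)-\rho_{-1,K_1}^{-2}\Big)\le\frac{(e^{1/5}-1)N_{-1}}{(1+H)^2}.
$$
The lemma follows because $\rho_{jK_1}\le1+H$ and $e^{1/5}-1<1/4$. ∎

### 8.4 Proof of Lemma 6

*Spacing.* Fix a real or virtual round $k$. Three kinds of rounds can contribute to (8).

- **Short rounds.** On each side of $k$, their distances from $k$ are at least $0,P^{-2},2P^{-2},\dots$. They contribute at most $2\sum_{i\ge0}P^{-4}(1+iP^{-2})^{-2}\le4/P^2$.
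- **Gaps of the same level $\ell$ as $k$.** A gap that is $i$ cells away is at distance $(iP-1)64^\ell\ge iP\,64^\ell/2$. These contribute at most $2\sum_{i\ge1}4/(iP)^2\le14/P^2$.
- **Gaps of a level $\ell$ that is $h\ge1$ below the level of $k$.** They lie in distinct free cells. On each side, their distances are therefore at least $2^hc_\ell,(2^h+1)c_\ell,\dots$. They contribute at most $2\sum_{i\ge2^h}(iP)^{-2}\le4\cdot2^{-h}/P^2$. The sum over $h$ is at most $4/P^2$.

The total is at most $22/P^2$.

*Number of rounds.* Let $U_\ell$ be the length of the part of $[0,H]$ not covered by gaps of level $\ell$ or higher, so that $U_J=H$. For $\ell<J$, let $M_\ell$ be the number of gaps of level $\ell$.

Free cells avoid all higher-level gaps, so $M_\ell c_\ell\le U_{\ell+1}$. Hence
$$U_\ell=U_{\ell+1}-M_\ell c_\ell/P\ge U_{\ell+1}/2.$$
The two endpoints each have a one-sided neighborhood in $[0,H]$, so we count them together as one gap and set $M_J=1$. If $J\ge1$, then $c_J\le H$. Consequently
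$$M_{\ell+h}\,c_{\ell+h}\le2^hU_{\ell+1}\qquad(1\le h\le J-\ell).$$

Consider a point that is uncovered before level $\ell$ is placed and lies in no free cell of level $\ell$. For some $h\ge1$, it is within distance $(2^h+1)c_\ell$ of a gap of level $\ell+h$. Such points have total length at most
$$
\sum_{h=1}^{J-\ell}2(2^h+1)c_\ell M_{\ell+h}\le3U_{\ell+1}\sum_{h\ge1}\Big(\frac4{64}\Big)^h=\frac{U_{\ell+1}}5.
$$
Thus $M_\ell c_\ell\ge\frac45U_{\ell+1}$, and $U_\ell\le(1-\frac4{5P})U_{\ell+1}$.

By the choice of $J$, we have $64^J\ge\bar\tau/(64P)$. Therefore
$$
U_0\le He^{-4J/(5P)}\le H\,64^{-J/(6P)}\le H\Big(\frac{64P}{\bar\tau}\Big)^{1/(6P)}\le2H\bar\tau^{-1/(6P)}.
$$
There are $P^2U_0$ short rounds. Each real gap is followed by an uncovered unit interval, so there are at most $U_0$ real gaps. Hence $K_1\le2P^2U_0\le4P^2H\bar\tau^{-1/(6P)}$. ∎

## 9 Proof of Theorem 3

Let $v=(1,1)/\sqrt2$ and $v'=(1,-1)/\sqrt2$. Take
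$$f(x)=\tfrac12\langle v,x\rangle^2+\tfrac\mu2\langle v',x\rangle^2,\qquad x_0=v'.$$
Write $a_k=\mathbb E\langle v,x_k\rangle^2$ and $b_k=\mathbb E\langle v',x_k\rangle^2$. Let $\beta_k=1-(1-\eta_k)^\tau$ and $\beta'_k=1-(1-\mu\eta_k)^\tau$. By concavity, $\beta_k'\ge\beta_k/\kappa$.

The covariance of the sparsification error is diagonal, so its energy splits equally between $v$ and $v'$. Hence
$$
a_{k+1}=(1-\beta_k)^2a_k+\zeta_k,\qquad b_{k+1}=(1-\beta_k')^2b_k+\zeta_k,\qquad \zeta_k=\frac\omega2\big(\beta_k^2a_k+\beta_k'^2b_k\big).
$$

Call round $k$ *unstable* if $\beta_k\ge4/\omega$. In an unstable round,
$$a_{k+1}\ge a_k,\qquad\zeta_k\ge\frac{8a_k}\omega,\qquad\zeta_k\ge\frac{8b_k}{\omega\kappa^2}.$$
In any other round, $\tau\eta_k\le-\log(1-4/\omega)\le8/\omega$, and so
$$b_{k+1}\ge e^{-4\mu\tau\eta_k}b_k\ge e^{-32/(\omega\kappa)}b_k. \tag{14}$$
If none of the first $K$ rounds is unstable, (14) proves the theorem.

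Otherwise, by unimodality, the unstable rounds among the first $K$ form an interval $[k_1,k_2]$. If $k_2>k_1$, then $a_{k_2}\ge a_{k_1+1}\ge\zeta_{k_1}$, and so $\zeta_{k_2}\ge(8/\omega)\zeta_{k_1}$. The same inequality holds when $k_2=k_1$, because $\omega\ge8$. In both cases,
$$b_{k_2+1}\ge\zeta_{k_2}\ge\frac{64}{(\omega\kappa)^2}\,b_{k_1}.$$
Applying (14) to all remaining rounds gives $\mathbb E\|x_K\|^2\ge b_K\ge(\omega\kappa)^{-2}e^{-32K/(\omega\kappa)}$. ∎
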